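# The Price of Complexity and Memory in Designing Information Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much a two-tier supply chain loses when the retailer's ordering rule has bounded degree and the supplier forecasts from a bounded window of orders. Demand is i.i.d. Gaussian, policies are linear and stationary, and no demand information is shared. For a fixed relative cost weight $0<\kappa<\sqrt5$, Talwai et al. (2026) obtained an optimality gap of $O(1/m)$ with ARMA policies of degree $m$, and of $O((\log n/n)^{1/3})$ under supplier memory $n$. In the same regime, we prove that the best possible gap is of order $m^{-2}+n^{-1}$ as $m,n\to\infty$. We find its leading constant for every relative growth of $m$ and $n$, and construct invertible policies that attain it. We also solve the finite-memory problem without a degree restriction, for every $n$ and every $\kappa>0$. The optimal policy is unique, is autoregressive of order $n+2$, and has partial autocorrelations given by an elliptic function.

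**Key words:** information delay; order smoothing; ARMA approximation; finite-memory forecasting

## 1. Introduction

A supplier who cannot see market demand must plan from the orders it receives. By spreading its response to each demand shock over time, a retailer can make those orders easier to predict, at the expense of a more volatile inventory. When the supplier's costs matter enough, the best compromise is approached only by increasingly intricate ordering rules, read by a supplier with an increasingly long memory (Caldentey et al. 2025).

Talwai et al. (2026) interpreted these rules as information delays and asked what can be achieved with limited resources. They bounded the cost of one ARMA family, both for a supplier who uses the full order history and for one who uses a finite window. We study the best cost over all linear stationary policies subject to the same limits, in the same model with i.i.d. Gaussian demand.

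Our first contribution is the exact asymptotic price of the two limits, for a fixed retailer cost weight $0<\kappa<\sqrt5$. With degree $m$ and memory $n$, the smallest optimality gap is of order $m^{-2}+n^{-1}$. Our upper and lower bounds have the same leading constant.

Second, in that regime we find how much complexity a given memory calls for. The retailer can match every more complex policy to first order exactly when its degree asymptotically reaches an explicit multiple of $\sqrt n$.

Finally, for every $\kappa>0$ and every finite memory, we identify the optimal policy of unrestricted degree. It is a finite autoregression, and computing it requires a search over one real parameter.

## 2. The Two-Tier Model

Demand is $D_t=d+\epsilon_t$, where the $\epsilon_t$ are independent standard normal variables. The retailer orders $O_t=d+\sum_{j\ge0}\psi_j\epsilon_{t-j}$, and each order arrives one period later. We identify a policy with $\psi(z)=\sum_j\psi_jz^j$ and write $\langle\cdot\rangle$ for the average over the unit circle.

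A policy is *admissible* if $\psi=1+(z-1)q$ for some $q$ with real coefficients in the Hardy space $\mathbb H^2$. It is *invertible* if $\psi$ is outer. The retailer's inventory variance is
$$\sigma_I^2=\Big\langle\Big|\frac{z\psi-1}{1-z}\Big|^2\Big\rangle=1+\langle|q|^2\rangle .$$

A supplier with memory $n$ forecasts $O_{t+1}$ from $O_t,\dots,O_{t-n}$. Throughout, $N=n+1$. The mean squared forecast error is
$$\sigma_{S,n}^2=\min\big\{\langle|A\psi|^2\rangle:\ A\text{ a real polynomial},\ \deg A\le N,\ A(0)=1\big\}.\tag{1}$$
With the full history, Kolmogorov's formula gives $\sigma_{S,\infty}=\exp\langle\log|\psi|\rangle\le\sigma_{S,n}$. The normalized supply chain cost is
$$\mathcal C_n(\psi)=\kappa\,\sigma_I+\sigma_{S,n},\qquad\kappa>0 .$$

A policy has *degree at most $m$* if it is a ratio of two polynomials of degree at most $m$. The value $m=\infty$ imposes no restriction. Let $\mathcal C^*_{m,n}$ be the infimum of $\mathcal C_n$ over admissible policies of degree at most $m$, and let $\mathcal C^*=\mathcal C^*_{\infty,\infty}$. Constants implied by $O$ and $\asymp$ depend only on $\kappa$.

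## 3. Prior Results and Overview of Contributions

Caldentey et al. (2025) solved the unrestricted problem. For $\kappa\ge\sqrt5$, an MA(1) policy is optimal. For $\kappa<\sqrt5$, let $\gamma>0$ solve $\kappa^2=(5+2\gamma)e^{-2\gamma}$. Then
$$\mathcal C^*=F(\gamma),\qquad F(y)=\tfrac\kappa2\sqrt{5+2y}+\tfrac12e^{-y}.$$
The function $F$ decreases strictly on $[-\frac12,\gamma]$ and increases strictly on $[\gamma,\infty)$. The guarantees that we improve are the following.

**Theorem 1** (Talwai et al. 2026, Propositions 2 and 3). *Fix $0<\kappa<\sqrt5$ and let*
$$\widehat\psi^m(z)=\frac{1+z}2\Big(1+\frac{\gamma(1-z)}{m(1+z)}\Big)^{-m},$$
*a policy of degree $m+1$. Then $\mathcal C_\infty(\widehat\psi^m)-\mathcal C^*=O(1/m)$. If $m\asymp(n/\log n)^{1/3}$, then $\mathcal C_n(\widehat\psi^m)-\mathcal C^*=O((\log n/n)^{1/3})$.*

Later work has broadened the demand model. Caldentey et al. (2026) show that binomial weights minimize forecast error among moving averages of a given length, and that they give a constant-factor cost guarantee for stationary demand. Wen et al. (2026) derive the full-history inventory–forecast frontiers for MA(1) and AR(1) demand. They describe near-optimal rules as concentrating attenuation in a narrow frequency band. To our knowledge, Theorem 1 gives the best rates previously available under degree and memory limits.

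We add three results.

1. A nonasymptotic lower bound that applies to every admissible policy (Proposition 1).
2. A matching construction for $0<\kappa<\sqrt5$ (Proposition 2), which yields the sharp gap (Theorem 2 and Corollary 1).
3. The exact finite-memory optimum for all $\kappa>0$ (Theorem 3).

We use several classical tools. These are the local Dirichlet formula of Richter and Sundberg (1991), Chebyshev rational functions with prescribed poles (Borwein and Erdélyi 1995; see Cameron 1999 for their use in filter design), and the Szegő recursion (Simon 2005).

## 4. The Cost of Making Delay Visible

In this section we measure how far a policy lies from the efficient frontier, and show that limited degree and memory keep it away. Put $\Phi(v)=v-1-\log v\ge0$. For an admissible policy, the formula of Richter and Sundberg (1991) reads
$$\sigma_I^2-1=\Big\langle\frac{\Phi(|\psi|^2)}{|1-z|^2}\Big\rangle+\sum_j\frac{1-|a_j|^2}{|1-a_j|^2}+\int\frac{2\,d\sigma(z)}{|1-z|^2}.\tag{2}$$
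Here the $a_j$ are the zeros of $\psi$ in the open disk, and $\sigma$ is the measure of its singular inner factor. The last two terms are nonnegative, and both vanish exactly when $\psi$ is outer. Theorem 3 of Talwai et al. (2026) is a closely related decomposition.

We use the frequency coordinate $x=i(1+z)/(1-z)$, which maps the disk onto the upper half-plane. For $z=e^{i\theta}$,
$$x=-\cot\frac\theta2,\qquad|1-z|^2=\frac4{1+x^2},\qquad\frac{d\theta}{2\pi}=\frac{dx}{\pi(1+x^2)}.$$
Define the relative spectrum, the forecast gain and the *excess* of a policy by
$$u=\frac{4|\psi|^2}{|1+z|^2},\qquad\ell_n=-\log(2\sigma_{S,n}),\qquad E_n=2\sigma_I^2-\tfrac52-\ell_n .$$
With $y=2\sigma_I^2-\frac52\ge-\frac12$, these definitions give
$$\mathcal C_n(\psi)=F(y)+\tfrac12e^{-y}\big(e^{E_n}-1\big).\tag{3}$$

**Lemma 1.** *Every admissible policy satisfies $E_n\ge E_\infty\ge\frac12\langle x^2\Phi(u)\rangle\ge0$. For an invertible policy, $E_\infty=\frac12\langle x^2\Phi(u)\rangle$.*

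Since $\ell_\infty=-\frac12\langle\log u\rangle$, a good policy must cut a deep, narrow notch in $u$ near $x=0$. The degree limits the number of zeros available for this notch. The memory limits how densely they can be packed while remaining useful to the supplier.

One measure records both limits. For $m\ge1$ and $n\ge0$, not both infinite, let
$$d\nu(t)=\frac N\pi\,\mathbf 1\Big\{|t|\le\frac{\pi m}{2N}\Big\}\,dt .$$
If $n=\infty$, let $\nu$ be the point mass of size $m$ at $0$.

**Proposition 1.** *For every admissible policy of degree at most $m$ and every $0<c\le1$,*
$$E_n\ \ge\ \big(\sqrt{1+c^2}-1\big)\,\ell_n-\frac13\int(c^2-t^2)_+^{3/2}\,d\nu(t)-\frac{c^3}2 .$$

## 5. Optimal ARMA Approximations

Fix $0<\kappa<\sqrt5$. Near-optimal policies have $\ell_n$ close to $\gamma$, so Proposition 1 points to the quantity
$$G_{m,n}=\max_{c>0}\Big\{\frac{\gamma c^2}2-\frac13\int(c^2-t^2)_+^{3/2}\,d\nu(t)\Big\}.\tag{4}$$

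**Lemma 2.** *The maximum in (4) is attained at the unique $\varepsilon>0$ with $\int(\varepsilon^2-t^2)_+^{1/2}d\nu=\gamma$. With $m_0=\nu([-\varepsilon,\varepsilon])$,*
$$m_0\asymp1/\varepsilon,\qquad G_{m,n}\asymp\varepsilon^2\asymp m^{-2}+N^{-1}.$$
*If $m^2/N\to0$, then $G_{m,n}\sim\gamma^3/(6m^2)$.*

We now construct a policy whose excess matches $G_{m,n}$. Let $n$ be finite and $\varepsilon$ small. Let $p$ be the largest integer with $2p+1\le m_0$, and set
$$\delta=N^{-1}\log(1/\varepsilon),\qquad\zeta_j=\tan(\pi j/N+i\delta)\quad(|j|\le p).$$
For $\operatorname{Im}\zeta\le0$, let $\chi(\zeta)$ be the solution of $\chi+1/\chi=2\zeta$ in the closed upper half of the unit disk. Given $c\in[\varepsilon/2,2\varepsilon]$, put $\xi_j=\chi(\bar\zeta_j/c)$ and define
$$M(w)=\prod_{1\le|j|\le p}\frac{(w-\xi_j)(1-\bar\xi_jw)}{(w-\bar\xi_j)(1-\xi_jw)},\qquad T\Big(\frac c2\Big(w+\frac1w\Big)\Big)=\frac{M(w)+M(w)^{-1}}2 .$$
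The function $T$ is a Chebyshev rational function. Our policy is specified by its squared gain,
$$|\psi|^2=\frac{x^2+|\zeta_0|^2}{x^2+1}\cdot\frac1{1+\varepsilon^2(T(x)-1)}.\tag{5}$$
Its zeros lie just outside the unit circle, at angular spacing $2\pi/N$. A forecast of length $N$ can complete them to a full ring of zeros, which leaves an almost white residual.

**Proposition 2.** *Fix $0<\kappa<\sqrt5$, and let $\min(m,n)\to\infty$ with $n$ finite. Eventually, (5) defines an admissible invertible policy of degree at most $2p+1\le m$. For a suitable $c=(1+o(1))\varepsilon$, this policy satisfies*
$$\ell_\infty=\gamma,\qquad E_\infty\le(1+o(1))\,G_{m,n},\qquad\sigma^2_{S,n}\le(1+\varepsilon^4)\,\sigma^2_{S,\infty}.$$

The two propositions together give our main result.

**Theorem 2.** *Fix $0<\kappa<\sqrt5$. As $\min(m,n)\to\infty$, with at most one of $m,n$ infinite,*
$$\mathcal C^*_{m,n}-\mathcal C^*=(1+o(1))\,\frac{e^{-\gamma}}2\,G_{m,n}\ \asymp\ \frac1{m^2}+\frac1n .$$
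*Invertible policies attain this asymptotic value.*

**Corollary 1.** *Under the assumptions of Theorem 2:*

*(i) If $m^2/n\to0$, and in particular if $n=\infty$, then*
$$\mathcal C^*_{m,n}-\mathcal C^*\sim\frac{\gamma^3e^{-\gamma}}{12\,m^2}.$$

*(ii) For finite $n$, with $m=\infty$ allowed,*
$$\mathcal C^*_{m,n}-\mathcal C^*\sim\frac{\gamma^2e^{-\gamma}}{4\,n}\quad\text{if and only if}\quad\liminf\frac m{\sqrt n}\ge\frac{\sqrt{8\gamma}}\pi .$$

*(iii) The policies of Theorem 1 have a gap $\mathcal C_n(\widehat\psi^m)-\mathcal C^*$ of at least a positive constant times $m^{-3/2}$.*

Part (iii) shows that a finer analysis of the earlier family could not reach the rate in (i).

**Example 1.** For $\kappa=1$ we have $\gamma\approx0.968$. Relative to $\mathcal C^*$, the leading terms in (i) and (ii) are about $0.019/m^2$ and $0.059/n$. The threshold degree is about $0.89\sqrt n$. ⋄

### 5.1. Finite Memory

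If only the memory is limited, the problem has an exact solution. For $b>-1$, let $f_b$ be the inverse of
$$y\mapsto\int_0^y\frac{ds}{\sqrt{1+2bs^2+s^4}},$$
and let $\Omega_b$ be the value of this integral at $y=\infty$. The function $f_b$ is elliptic, and degenerates to $\tan$ at $b=1$.

**Theorem 3.** *Let $\kappa>0$ and $0\le n<\infty$. The cost $\mathcal C_n$ has a unique minimizer among all admissible policies. It has the form $\psi=1/B$, where $B$ is a polynomial of degree exactly $n+2$ with no zeros in the closed unit disk.*

*Moreover, there is $b>-1$ such that, with $h=\Omega_b/(N+2)$, the partial autocorrelation $\alpha_j$ of the orders at lag $j+1$ is*
$$\alpha_j=(-1)^jf_b(h)\,f_b\big((N-j)h\big)\qquad(0\le j<N),$$
$$\alpha_N=(-1)^N\tanh\Big(\frac12\operatorname{artanh}\frac{f_b(h)^2}{1+f_b'(h)}\Big).$$
*The group delay of this policy is $\psi'(1)=\sigma_I^2-1+\sigma_I\sigma_{S,n}/\kappa$.*

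The partial autocorrelations and the condition $B(1)=1$ determine $B$. The optimum is therefore found by minimizing the cost over the single parameter $b$.

## 6. Discussion

For i.i.d. Gaussian demand and fixed $0<\kappa<\sqrt5$, we have identified the leading cost of bounded degree and bounded memory. The degree needed to make full first-order use of memory $n$ grows like $\sqrt n$, faster than the $(n/\log n)^{1/3}$ used in Theorem 1. The exact optimum has degree $n+2$, but in this regime its extra complexity saves only $o(1/n)$.

Several questions remain. Our asymptotics are not claimed to be uniform as $\kappa$ tends to $0$ or $\sqrt5$. We have also assumed that the supplier knows the law of the orders, so estimation error plays no role. A further direction is to extend Proposition 1 to the correlated demand studied by Wen et al. (2026).

## Appendix: Proofs

**Proof of Lemma 1.** Let $g_*=|1+z|^2/4=x^2/(1+x^2)$, so that $|\psi|^2=g_*u$. Pointwise,
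$$(1+x^2)\Phi(g_*u)=x^2\Phi(u)+(1+x^2)\Phi(g_*)-\log u .$$
Applying (2) to $(1+z)/2$ gives $\langle(1+x^2)\Phi(g_*)\rangle=1$. Also $\langle\log u\rangle=-2\ell_\infty$. Hence (2) yields
$$4(\sigma_I^2-1)\ge\langle x^2\Phi(u)\rangle+1+2\ell_\infty,$$
with equality for outer $\psi$. Finally, $E_n\ge E_\infty$ because $\ell_n\le\ell_\infty$. ∎

**Proof of Proposition 1.** We use two elementary facts. The first is
$$\Phi(v)+w\log v\ge-w^2\qquad(v>0,\ w\le1).\tag{A1}$$
For $w<1$, the minimum over $v$ is $-w-(1-w)\log(1-w)$, and $\log(1-w)\le-w$. The case $w=1$ is immediate.

For the second, let $\phi$ be a real Lipschitz function on the circle, extended harmonically to the disk. Put $\mathcal N\phi=\sum_j|j|\hat\phi_jz^j$. This is the conjugate function of $\partial_\theta\phi$. It is also the $L^2$ limit of $(\phi(z)-\phi(rz))/(1-r)$ as $r\uparrow1$. Expanding the logarithm and applying Parseval's identity gives
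$$\big\langle\mathcal N\phi\cdot\log|1-\bar az|^2\big\rangle=\langle\phi\rangle-\phi(a)\qquad(|a|\le1).\tag{A2}$$

*Step 1: a test function.* The function $K=x^2-x\sqrt{x^2-c^2}$, with the root asymptotic to $x$, is bounded and analytic in the upper half-plane. On the real line its real part is
$$k=x^2-|x|(x^2-c^2)_+^{1/2},\qquad0\le k\le\min(x^2,c^2).$$
The mean of $k$ is $\bar k=K(i)=\sqrt{1+c^2}-1$. Define
$$\phi=\int_{|x|}^\infty\frac{2t\,(c^2-t^2)_+^{1/2}}{1+t^2}\,dt,\qquad\text{so that}\quad0\le\phi\le\tfrac23(c^2-x^2)_+^{3/2}.\tag{A3}$$
Then $\partial_\theta\phi=-x(c^2-x^2)_+^{1/2}=\operatorname{Im}K$, and hence $\mathcal N\phi=\bar k-k$.

Apply (A1) with $v=u$ and $w=k/x^2$. Since $\langle k^2/x^2\rangle\le8c^3/(3\pi)$, Lemma 1 gives
$$E_\infty\ge-\tfrac12\langle k\log u\rangle-\frac{4c^3}{3\pi}=\bar k\,\ell_\infty+\tfrac12\langle\mathcal N\phi\cdot\log u\rangle-\frac{4c^3}{3\pi}.$$
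The function $\phi$ is largest at $z=-1$, so (A2) gives $\langle\mathcal N\phi\cdot\log|1+z|^2\rangle\le0$. Writing $g=|\psi|^2$ and using $\ell_\infty\ge\ell_n$, we obtain
$$E_\infty\ge\bar k\,\ell_n+\tfrac12\langle\mathcal N\phi\cdot\log g\rangle-\frac{4c^3}{3\pi}.\tag{A4}$$

Let $\Delta=\pi m/(2N)$ and $\lambda=\frac23(c^2-\Delta^2)_+^{3/2}$. Split $\phi=\phi_1+\phi_2$, where $\phi_1=\min(\phi,\lambda)$ and $\phi_2=(\phi-\lambda)_+$. If $m=\infty$, then $\phi_1=0$ and Step 2 is omitted. If $n=\infty$, then $\phi_2=0$ and Step 3 is omitted.

*Step 2: the degree controls $\phi_1$.* On the circle, $g$ is a constant times $\prod_{j=1}^m|1-\bar a_jz|^2/|1-\bar b_jz|^2$, for some $a_j,b_j$ in the closed disk. By (A2),
$$\langle\mathcal N\phi_1\cdot\log g\rangle=\sum_{j=1}^m\big(\phi_1(b_j)-\phi_1(a_j)\big)\ge-m\lambda .\tag{A5}$$

*Step 3: the memory controls $\phi_2$.* Let $A$ attain (1). It has no zeros in the open disk, since reflecting them would reduce $|A|$ on the circle. Thus $\langle\log|A|^2\rangle=0$, and (A2) gives $\langle\mathcal N\phi_2\cdot\log|A|^2\rangle\le N\langle\phi_2\rangle$.

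Put $v=|A|^2g/\sigma_{S,n}^2$. Then $\langle v\rangle=1$, so $\langle\Phi(v)\rangle=-\langle\log v\rangle=2(E_n-E_\infty)$.

To apply (A1) we need an inequality of Kato type. Jensen's inequality gives $\phi_2(rz)\ge(\phi(rz)-\lambda)_+$, and therefore $\phi_2(z)-\phi_2(rz)\le(\phi(z)-\phi(rz))_+$. Dividing by $1-r$ and passing to the limit shows that $\mathcal N\phi_2\le(\mathcal N\phi)_+\le\bar k\le1$ almost everywhere. In addition,
$$\langle(\mathcal N\phi_2)^2\rangle=\langle(\partial_\theta\phi_2)^2\rangle\le\langle(\partial_\theta\phi)^2\rangle\le\frac{4c^5}{15\pi}.$$
Now $\log g$ differs from $\log v-\log|A|^2$ by a constant. Applying (A1) with $w=\mathcal N\phi_2$ gives
$$\langle\mathcal N\phi_2\cdot\log g\rangle\ge-2(E_n-E_\infty)-\frac{4c^5}{15\pi}-N\langle\phi_2\rangle.\tag{A6}$$

*Step 4: conclusion.* By (A3), $\phi_2$ vanishes for $|x|>\Delta$ and is at most $\frac23(c^2-x^2)_+^{3/2}-\lambda$ elsewhere. Therefore, reading any omitted term as zero,
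$$m\lambda+N\langle\phi_2\rangle\le\frac23\int(c^2-t^2)_+^{3/2}\,d\nu .$$
Combine this with (A4)–(A6), and note that $\frac4{3\pi}+\frac2{15\pi}<\frac12$. ∎

**Proof of Lemma 2.** The objective in (4) has derivative $c(\gamma-J(c))$, where $J(c)=\int(c^2-t^2)_+^{1/2}d\nu$. The function $J$ increases continuously and strictly from $0$ to $\infty$. This identifies $\varepsilon$ and gives $\gamma\varepsilon^2/6\le G_{m,n}\le\gamma\varepsilon^2/2$.

The average of $(\varepsilon^2-t^2)^{1/2}$ over a centered subinterval of $[-\varepsilon,\varepsilon]$ lies between $\pi\varepsilon/4$ and $\varepsilon$. Hence
$$\gamma\le\varepsilon m_0=\min(m\varepsilon,\,2N\varepsilon^2/\pi)\le4\gamma/\pi,$$
which gives the stated orders.

If $m^2/N\to0$, then $\nu$ is supported on an interval of length $o(1/m)=o(\varepsilon)$. Thus $m\varepsilon\to\gamma$ and $m^2G_{m,n}\to\gamma^3/2-\gamma^3/3$. ∎

**Proof of Proposition 2.** All estimates are for $\varepsilon\to0$, uniformly in $c\in[\varepsilon/2,2\varepsilon]$. By Lemma 2,
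$$p=O(1/\varepsilon),\qquad1/N=O(\varepsilon^2),\qquad|\zeta_0|\le\delta=o(\varepsilon),\qquad\zeta_j=\pi j/N+o(\varepsilon),\qquad|\pi j/N|\le\varepsilon.$$

*Step 1: the policy exists.* We have $M(1/w)=1/M(w)$, so $T$ is a rational function of $x$. Its poles are simple and lie at $\zeta_j$ and $\bar\zeta_j$ for $1\le|j|\le p$. Since $\xi_{-j}=-\bar\xi_j$, we also have $M(-w)=1/M(w)$ and $M(0)=1$. Hence $T$ is even and $T(\infty)=1$.

Real $x$ with $|x|\ge c$ correspond to real $w$. There $|M|=1$, so $-1\le T\le1$. For $x=c\cos\vartheta$ with $0<\vartheta<\pi$, we have $T=\cosh V$, where
$$V=\sum_{1\le|j|\le p}\log\frac{|e^{i\vartheta}-\bar\xi_j|^2}{|e^{i\vartheta}-\xi_j|^2}=4\sum_{1\le|j|\le p}\ \sum_{l\ge1}\frac{\operatorname{Im}\xi_j^l}l\sin l\vartheta.\tag{A7}$$
The first expression shows that $V\ge0$.

It follows that $1+\varepsilon^2(T-1)=P(x)/\prod_{j\ne0}|x-\zeta_j|^2$ on the real line, where $P$ is a positive, even, monic polynomial of degree $4p$. Then $P(x)/(1+x^2)^{2p}$ is a strictly positive cosine polynomial of degree at most $2p$.

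Put $r=e^{-2\delta}$ and $Z(z)=\prod_{|j|\le p}(1+re^{2\pi ij/N}z)$. The point $z=-re^{2\pi ij/N}$ has coordinate $x=\zeta_j$. So on the circle, $|Z|^2$ is a constant times $\prod_{|j|\le p}|x-\zeta_j|^2/(1+x^2)^{2p+1}$.

By the Fejér–Riesz theorem, (5) equals $|Z/B|^2$ for a real polynomial $B$ of degree at most $2p$ with no zeros in the closed disk. Since (5) equals $1$ at $z=1$, we can choose the sign of $B$ so that $\psi=Z/B$ has $\psi(1)=1$. This policy is admissible and outer.

*Step 2: the forecast.* Because $2p+1\le N$, the polynomial $Z$ divides $1-(-rz)^N$. Thus
$$A=\frac{B\,(1-(-rz)^N)}{B(0)\,Z}$$
is feasible in (1), and $A\psi=\psi(0)(1-(-rz)^N)$. As $r^{2N}=\varepsilon^4$ and $|\psi(0)|=\sigma_{S,\infty}$, the bound on $\sigma_{S,n}^2$ follows.

*Step 3: two moments of $V$.* Integrate (A7) against $\sin\vartheta$ and against $\cos^2\vartheta\sin\vartheta=(\sin\vartheta+\sin3\vartheta)/4$. This gives
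$$\frac1{2\pi}\int_{-c}^cV\,dx=c\sum_{j\ne0}\operatorname{Im}\xi_j,\qquad\frac1{2\pi}\int_{-c}^cx^2V\,dx=\frac{c^3}4\sum_{j\neq0}\operatorname{Im}\Big(\xi_j+\frac{\xi_j^3}3\Big).$$
The function $\chi$ is bounded and uniformly continuous. For real $t$,
$$\operatorname{Im}\chi(t)=(1-t^2)_+^{1/2},\qquad\tfrac14\operatorname{Im}\big(\chi(t)+\tfrac13\chi(t)^3\big)=\tfrac12(1-t^2)_+^{1/2}-\tfrac13(1-t^2)_+^{3/2}.$$

Let $\nu_0$ be the restriction of $\nu$ to $[-\varepsilon,\varepsilon]$. The intervals $|t-\pi j/N|\le\pi/(2N)$, for $1\le|j|\le p$, have length $o(\varepsilon)$ and $\nu_0$-mass one. They leave mass less than $3$ uncovered. Since $pc=O(1)$, comparing sums with integrals yields
$$\frac1{2\pi}\int_{-c}^cV\,dx=J_0(c)+o(1),\qquad\text{where }J_0(c)=\int(c^2-t^2)_+^{1/2}d\nu_0,\tag{A8}$$
$$\frac1{2\pi}\int_{-c}^cx^2V\,dx=\frac{c^2}2J_0(c)-\frac13\int(c^2-t^2)_+^{3/2}d\nu_0+o(\varepsilon^2).\tag{A9}$$

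*Step 4: the choice of $c$.* Write $u=u_0u_1$, where $u_0=1+|\zeta_0|^2/x^2$ and $u_1=(1+\varepsilon^2(T-1))^{-1}$. We have $0\le\langle\log u_0\rangle\le2|\zeta_0|$. For $|x|\ge c$, we have $1\le u_1\le1+O(\varepsilon^2)$. For $|x|<c$,
$$\big(V-\log(2/\varepsilon^2)\big)_+\le-\log u_1\le V .$$
Together with (A8), these bounds give $\ell_\infty=-\frac12\langle\log u\rangle=J_0(c)+o(1)$.

Now $J_0(\varepsilon)=\gamma$, the ratio $J_0(c)/c$ is nondecreasing, and $\ell_\infty$ is continuous in $c$. By the intermediate value theorem, $\ell_\infty=\gamma$ for some $c=(1+o(1))\varepsilon$. For this $c$, the right side of (A9) is $G_{m,n}+o(\varepsilon^2)$.

*Step 5: the excess.* We have $\Phi(u_0u_1)=\Phi(u_0)+\Phi(u_1)+(u_0-1)(u_1-1)$, with $\Phi(u_0)\le u_0-1$ and $u_1\le2$. Lemma 1 therefore gives
$$E_\infty\le|\zeta_0|^2+\tfrac12\langle x^2\Phi(u_1)\rangle .$$
The first term is $o(\varepsilon^2)$. On $|x|<c$ we have $\Phi(u_1)\le V$, so this range contributes at most $G_{m,n}+o(\varepsilon^2)$.

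On $|x|\ge c$ we have $\Phi(u_1)\le\frac12(u_1-1)^2\le2\varepsilon^4(1-T)^2$, and $0\le1-T\le2$. If $|x|\ge1$, the corresponding $w\in[-1,1]$ satisfies $|w|\le c/|x|\le 2\varepsilon$. The $|\xi_j|$ are bounded away from zero because $|\zeta_j/c|\le3$. So on $[-2\varepsilon,2\varepsilon]$, each factor of $M$ is unimodular and has derivative $O(1)$. Thus, for $|x|\ge1$,
$$1-T\le|M(w)-M(0)|=O(p|w|)=O(1/|x|).$$
The range $|x|\ge c$ therefore contributes $O(\varepsilon^4)$. Since $G_{m,n}\asymp\varepsilon^2$, the proof is complete. ∎

**Proof of Theorem 2.** For the lower bound, it suffices to consider policies with $\mathcal C_n(\psi)\le\mathcal C^*+G_{m,n}$. By (3) and $E_n\ge0$, such policies satisfy $y\to\gamma$ and $E_n\to0$ uniformly, and hence $\ell_n\to\gamma$. Proposition 1 with $c=\varepsilon$ gives $E_n\ge G_{m,n}-o(\varepsilon^2)$. Using (3) again,
$$\mathcal C_n(\psi)-\mathcal C^*\ge\tfrac12e^{-y}E_n\ge(1-o(1))\tfrac12e^{-\gamma}G_{m,n}.$$

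For the upper bound with finite $n$, take the policy of Proposition 2. Since $\kappa/\sqrt{5+2\gamma}=e^{-\gamma}$,
$$\mathcal C_n(\psi)\le\tfrac\kappa2\sqrt{5+2\gamma+2E_\infty}+\tfrac12e^{-\gamma}\sqrt{1+\varepsilon^4}\le\mathcal C^*+\tfrac12e^{-\gamma}E_\infty+O(\varepsilon^4).$$
For $n=\infty$, use the policy built for memory $m^3$. Additional memory cannot raise its cost, and $G_{m,m^3}\sim G_{m,\infty}$ by Lemma 2. ∎

**Proof of Corollary 1.** Part (i) follows from Lemma 2.

For (ii), rescaling (4) shows that $NG_{m,n}$ depends only on $s=m/\sqrt N$:
$$NG_{m,n}=\max_{c>0}\Big\{\frac{\gamma c^2}2-\frac1{3\pi}\int_{|t|\le\pi s/2}(c^2-t^2)_+^{3/2}dt\Big\}.$$
This is continuous and nonincreasing in $s$. For $s\ge\sqrt{8\gamma}/\pi$, the maximizer is $c=\sqrt{2\gamma}$ and the value is $\gamma^2/2$. For smaller $s$, the same $c$ already gives a strictly larger value.

For (iii), the policy $\widehat\psi^m$ has $u=(1+\gamma^2/(m^2x^2))^{-m}$. By Bernoulli's inequality, $u\le\frac12$ on $|x|\le\gamma/\sqrt m$. Lemma 1 then bounds $E_n$ below by a constant times $m^{-3/2}$. By (3), the gap is at least $\min\{F(\gamma+1)-F(\gamma),\ \frac12e^{-\gamma-1}E_n\}$. ∎

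**Proof of Theorem 3.**

*Step 1: reduction to autoregressions.* Let $\psi$ be admissible, let $A$ attain (1), and put $\mu=\sigma_I(\psi)/(\kappa\sigma_{S,n}(\psi))$. By the Fejér–Riesz theorem, there is a real polynomial $B$ of degree at most $N+1$, with no zeros in the closed disk, such that
$$|B|^2=1+\mu|1-z|^2|A|^2,\qquad B(1)=1 .$$
For any admissible $\tilde\psi$, formula (2) gives
$$Q(\tilde\psi):=\sigma_I^2(\tilde\psi)+\mu\langle|A\tilde\psi|^2\rangle\ge1+\Big\langle\frac{\Phi(|B\tilde\psi|^2)+\log|B|^2}{|1-z|^2}\Big\rangle,$$
with equality exactly for outer $\tilde\psi$. Hence $1/B$ is the unique minimizer of $Q$. By concavity of the square root,
$$\mathcal C_n(1/B)-\mathcal C_n(\psi)\le\frac\kappa{2\sigma_I(\psi)}\big(Q(1/B)-Q(\psi)\big).$$
So any policy that is not a stable autoregression of order at most $N+1$ is strictly worse than one that is.

*Step 2: coordinates.* We use the following standard facts (Simon 2005, Chapter 1). Such autoregressions $1/B$ correspond bijectively to their partial autocorrelations $(\alpha_0,\dots,\alpha_N)\in(-1,1)^{N+1}$. Let $P_j$ be the orthonormal polynomials for the weight $|B|^{-2}$, and let $P_j^*(z)=z^jP_j(1/z)$. Then
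$$P_{j+1}=\frac{zP_j-\alpha_jP_j^*}{\sqrt{1-\alpha_j^2}},\qquad P_{N+1}^*=B,\qquad\sigma_{S,n}=\frac1{P_0}\prod_{j<N}\sqrt{1-\alpha_j^2}.$$

Write $\alpha_j=\tanh(t_j-t_{j+1})$ with $t_{N+1}=0$. Since $B(1)=1$, the recursion gives $P_j(1)=e^{t_j}$. It also shows that $X_j=P_j^*\cosh t_j-P_j\sinh t_j$ satisfies $X_{j+1}-X_j=(1-z)P_j\sinh t_j$. As $X_0=1$ and $X_{N+1}=B$, we obtain an identity of Christoffel–Darboux type:
$$\frac{B-1}{1-z}=\sum_{j=0}^NP_j\sinh t_j .\tag{A10}$$
The left side is $qB$, so orthonormality gives $\sigma_I^2=1+\sum_j\sinh^2t_j$.

With $\tau_j=(-1)^jt_j$, the problem becomes that of minimizing over $\mathbb R^{N+1}$ the function
$$\kappa\Big(1+\sum_{j=0}^N\sinh^2\tau_j\Big)^{1/2}+e^{-L},\qquad L=\tau_0+\sum_{j<N}\log\cosh(\tau_j+\tau_{j+1}).$$

*Step 3: existence and uniqueness.* This function is smooth and coercive, so a minimizer exists. Put $\rho_j=\tanh(\tau_j+\tau_{j+1})$ for $0\le j<N$, and set $\rho_{-1}=1$ and $\rho_N=0$. Every minimizer satisfies
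$$\rho_{j-1}+\rho_j=\omega\sinh2\tau_j\quad(0\le j\le N),\qquad\omega=\frac\kappa{2\sigma_I\sigma_{S,n}}.\tag{A11}$$

If $\tau$ is a minimizer, so is $(|\tau_j|)_j$. Applying (A11) to the latter for $j=0,1,\dots,N$ in turn shows that no coordinate vanishes. Equality of the two values of $L$ then forces every $\tau_j>0$. In particular $\alpha_N\ne0$, so $\deg B=N+1$.

Now let $v_j=\sinh^2\tau_j$. Then
$$L=\operatorname{arsinh}\sqrt{v_0}+\sum_{j<N}\log\Big(\sqrt{(1+v_j)(1+v_{j+1})}+\sqrt{v_jv_{j+1}}\Big).$$
Each term is concave in $v$. Along any segment, the first term that contains a varying coordinate is strictly concave. So $L$ is strictly concave. Condition (A11) says that $\nabla_vL=\omega(1,\dots,1)$.

Suppose $v\ne v'$ are minimizers, with coordinate sums $S\le S'$. Strict concavity gives $(\omega-\omega')(S-S')<0$, so $S<S'$ and $\omega'<\omega$. By concavity, $v'$ maximizes $L$ among nonnegative vectors with sum $S'$. Compare it with $v+(S'-S,0,\dots,0)$, using
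$$\frac{\partial L}{\partial v_0}\ge\frac1{2\sqrt{v_0(1+v_0)}}\ge\frac1{2(1+\sum_jv_j)}.$$
This gives $L(v')\ge L(v)+\frac12\log\frac{1+S'}{1+S}$. Hence
$$\kappa=2\omega'\sqrt{1+S'}\,e^{-L(v')}<2\omega\sqrt{1+S}\,e^{-L(v)}=\kappa,$$
a contradiction.

*Step 4: the elliptic form.* For $0\le j<N$ we have the identities
$$\cosh2\tau_j-\cosh2\tau_{j+1}=\rho_j(\sinh2\tau_j-\sinh2\tau_{j+1}),$$
$$\sinh2\tau_j+\sinh2\tau_{j+1}=\rho_j(\cosh2\tau_j+\cosh2\tau_{j+1}).$$
By (A11), the first shows that $\omega\cosh2\tau_j-\rho_{j-1}\rho_j$ is constant for $0\le j\le N$. Call this constant $1+\beta$. The second identity then becomes
$$(1-\rho_j^2)(\rho_{j-1}+\rho_{j+1})=2\beta\rho_j\qquad(0\le j<N),\tag{A12}$$
so $\beta>0$. This is the integrable recurrence of McMillan (1971).

Define $b$ by $\beta^2=1+2b\rho_{N-1}+\rho_{N-1}^2$. Let $f$ be the odd meromorphic solution of $f'^2=1+2bf^2+f^4$ with $f'(0)=1$. The roots of $1+2by+y^2$ have product one, so at most one lies in $(0,1)$, and any such root is simple. This quadratic is positive at $0$ and at $\rho_{N-1}<1$, and hence between them. So $f$ increases on some interval $[0,h]$ with $f(h)^2=\rho_{N-1}$ and $f'(h)=\beta$.

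Euler's addition theorem gives
$$\big(1-f(h)^2f(s)^2\big)\big(f(s+h)+f(s-h)\big)=2f'(h)f(s).$$
Comparing with (A12), induction yields $\rho_{N-l}=f(h)f(lh)$ for $0\le l\le N+1$. In particular, $f((N+1)h)=1/f(h)>1$. If $b\le-1$, then $|f|\le1$ on the real line. Thus $b>-1$ and $f=f_b$.

The substitution $s\mapsto1/s$ in the defining integral gives $f(\Omega_b-s)=1/f(s)$. So $f$ increases from $0$ to $\infty$ on $[0,\Omega_b)$ and is negative on $(\Omega_b,2\Omega_b)$. We know that $h<\Omega_b$ and that $f(h),\dots,f((N+1)h)$ are finite and positive. It follows that $(N+1)h<\Omega_b$. Then $f((N+1)h)=f(\Omega_b-h)$ forces $h=\Omega_b/(N+2)$.

The stated partial autocorrelations now follow from $\alpha_j=(-1)^j\rho_j$ for $j<N$, from $\alpha_N=(-1)^N\tanh\tau_N$, and from $\tanh2\tau_N=\rho_{N-1}/(1+\beta)$.

Finally, evaluate (A10) at $z=1$ and use (A11):
$$\psi'(1)=\sum_je^{t_j}\sinh t_j=\sigma_I^2-1+\frac1{2\omega}\sum_{j=0}^N(-1)^j(\rho_{j-1}+\rho_j).$$
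The last sum telescopes to $1$, and $1/(2\omega)=\sigma_I\sigma_{S,n}/\kappa$. ∎
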